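# Moment-Matched Score Smoothing Learns Uniform Laws on Products of Stiefel Manifolds in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free generative samplers replace a neural score by a smoothed empirical score. Their existing guarantees need a training set that grows exponentially with the dimension of the data manifold. We prove a polynomial guarantee for MM-SOLD, the moment-matched particle sampler of Yao and Paulin.

Let the data be uniform on a connected product of Stiefel manifolds, such as a torus or a product of spheres or rotation groups. The manifold is scaled to identity covariance, lies in $\mathbb R^d$ in an unknown orientation, and has dimension at least $d/2$. For large $d$ and $\exp(-cd^{1/20})\le\alpha\le1$, MM-SOLD with the full Monte Carlo score returns a particle whose law is within $\alpha$ of the data law in $W_2$, with high probability over the training set. It uses $(d/\alpha)^{O(1)}$ training points, particles and steps. The exponents are large.

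The finite number of particles is essential. On the torus, at these sample sizes, both the naive smoothed target and the large-particle limit of MM-SOLD have error at least $c\sqrt{d/\log N}$ for all bandwidths, where $N$ is the number of training points. The main tool is an expansion of the smoothed log-density in the third and fourth cumulants of the data. It holds at large bandwidth for every isotropic sub-Gaussian law on the sphere.

## 1 Introduction

Reverse diffusion with the exact empirical score reproduces the training set [2]. Smoothing that score has been proposed both as a model of why trained networks generalize [3, 4, 5] and as a way to generate without training [6]. Strong smoothing pulls samples toward barycenters. Yao and Paulin [1] counter this with MM-SOLD, which moves $P$ Langevin particles while holding their mean and covariance fixed. They identify the limit $P\to\infty$ as a quadratic tilt of the smoothed target. Later work develops a tempering sampler that also combines score smoothing with moment preservation [7].

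It has remained unclear whether such a sampler can learn a high-dimensional non-Gaussian law from few samples. The bounds in [4, 5] are governed by the spacing of the training points on the manifold, and the rate in [1] is $N^{-1/d}$. The coverage rate for coarse scores in [8] also has an exponent inversely proportional to the dimension. Kernel density estimators need exponentially many samples as well [9]. Guarantees that avoid this cost are known for fitted networks [10, 11]. On the algorithmic side, [1] proves qualitative convergence of an Euler variant. It leaves open both complexity bounds and the Leimkuhler–Matthews (LM) update used in its experiments.

We show that MM-SOLD can learn from polynomially many samples. Our contributions are:

(i) a polynomial sample and time bound for the LM algorithm of [1] with the full score estimator, for uniform laws on connected products of Stiefel manifolds in high dimension;

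(ii) a cumulant expansion of the smoothed potential at large bandwidth, for all isotropic sub-Gaussian laws on the sphere;

(iii) a proof that, for these laws and in our parameter regime, the equilibrium is nearly independent of the training set;

(iv) lower bounds on the torus, showing that the guarantee fails at every bandwidth if the moment constraint is removed or $P$ is sent to infinity.

To our knowledge, (i) is the first polynomial guarantee for a score-smoothing sampler on curved manifolds whose dimension and codimension are both allowed to be proportional to $d$. The mechanism differs from interpolation between neighbors: the generated samples lie at distance about $\sqrt d$ from the convex hull of the training set.

Fourth cumulants are a classical tool for finding hidden product structure [12, 13], and optimizing them under a whitening constraint is the basis of FastICA [14]. What we prove is that smoothing and moment matching carry out such a computation on their own, with no model of the data.

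Section 2 recalls the sampler and Section 3 states the results. The appendices contain the proofs.

## 2 Score smoothing and moment matching

### 2.1 Concepts and formulations

We use the notation of [1]. Let $x_1,\dots,x_N$ be independent samples from a law $p$ on $\mathbb R^d$, with empirical mean $\mu^*$ and empirical covariance $\widehat\Sigma_N$. For $\delta>0$, $\sigma\ge0$ and $\varepsilon\sim\mathcal N(0,I_d)$, put
$$
\hat p^\delta=\frac1N\sum_i\mathcal N(x_i,\delta^2I_d),\qquad V(z)=-\mathbb E_\varepsilon\log\hat p^\delta(z+\sigma\varepsilon).
$$
The *naive target* is $q\propto e^{-V}$.

Let $L^*$ be the Cholesky factor of $\Sigma^*=\widehat\Sigma_N+\delta^2I_d$. Particles are written $z_j=\mu^*+L^*y_j$, and $Y$ is the matrix with rows $y_j^\top$. The particles have mean $\mu^*$ and covariance $\Sigma^*$ exactly when $Y$ belongs to
$$
\mathcal M_P=\{Y\in\mathbb R^{P\times d}:\ \mathbf 1_P^\top Y=0,\ Y^\top Y=PI_d\}.
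$$
With $\mathcal U$ the uniform law on $\mathcal M_P$, the constrained equilibrium is
$$
\mu_P(dY)\propto e^{-F_P(Y)}\,\mathcal U(dY),\qquad F_P(Y)=\sum_{j=1}^PV(z_j).
$$
By [1, Proposition 1], the law of $z_1$ under $\mu_P$ converges as $P\to\infty$ to the *large-particle target* $\rho_N$. This is the minimizer of $\int V\rho+\int\rho\log\rho$ among densities with mean $\mu^*$ and covariance $\Sigma^*$.

### 2.2 Algorithmic description

Let $c(z)$ be the average of the $x_i$ with weights proportional to $e^{-\|z-x_i\|^2/(2\delta^2)}$. For any even $M\ge2$, the full antithetic estimator
$$
\widehat g(z)=\frac1{\delta^2}\Big(z-\frac1M\sum_{r=1}^{M/2}\big[c(z+\sigma\varepsilon_r)+c(z-\sigma\varepsilon_r)\big]\Big)
$$
is unbiased for $\nabla V(z)$. Let $\Pi_Y$ be the orthogonal projection onto the tangent space of $\mathcal M_P$. The retraction $\mathcal R$ centers a matrix and returns $\sqrt P$ times its orthonormal QR factor, with the triangular factor having positive diagonal.

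MM-SOLD [1, Algorithm 1] draws the rows of $Z_0$ independently from $\hat p^\delta$ and sets $Y_0=\mathcal R\big((Z_0-\mathbf 1_P\mu^{*\top})(L^*)^{-\top}\big)$. It then iterates the LM update [15]
$$
Y_{k+1}=\mathcal R\Big(Y_k+\Pi_{Y_k}\big(-h\widehat G_k+\sqrt{h/2}\,(\Xi_{k-1}+\Xi_k)\big)\Big).\tag{1}
$$
The $\Xi_k$ are independent standard Gaussian matrices. The matrix $\widehat G_k$ has rows $\widehat g(z_j)^\top L^*$, computed with fresh smoothing noise. We write $\widehat Z$ for the first particle after $n_{\rm steps}$ steps. All particles have the same marginal law.

## 3 Learning from polynomially many samples

### 3.1 Data laws

Call $p$ *$K$-regular* if $X\sim p$ satisfies
$$
\|X\|^2=d,\qquad \mathbb EX=0,\qquad \mathbb EXX^\top=I_d,\qquad \mathbb Ee^{u^\top X}\le e^{K^2\|u\|^2/2}\ \text{ for all }u.
$$

Identify $\mathbb R^d$ with $\bigoplus_l\mathbb R^{n_l\times m_l}$ by an arbitrary linear isometry, where $1\le m_l<n_l$. A *Stiefel product* is the set
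$$
\mathcal X=\{(U_l)_l:\ U_l^\top U_l=n_lI_{m_l}\text{ for all }l\}.
$$
The factors are circles when $(n_l,m_l)=(2,1)$, spheres when $m_l=1$, and copies of $SO(n_l)$ when $m_l=n_l-1$. Different types may be mixed. The manifold is connected and has dimension at least $d/2$. Its uniform law is $\sqrt2$-regular (Appendix C).

Where stated, we also allow *sign factors*, with $n_l=m_l=1$. These include rotated hypercubes.

### 3.2 Sampling and statistical guarantees

For a large absolute constant $C_0$, we consider the regime
$$
P\ge d^{12},\qquad \sigma\ge P^3,\qquad 0<\delta\le\sigma^{-2},\qquad \delta^{-C_0}\le N\le\exp(d^{1/20}).\tag{2}
$$

**Theorem 1 (Polynomial sample and time complexity).** *There are absolute constants $C_0,d_0$ with the following property. Let $d\ge d_0$, let $p$ be uniform on a Stiefel product, and assume (2). With probability at least $1-N^{-1/5}$ over the training set, the following hold conditionally on it.*

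*(a) If $h\le\delta^{C_0}$ and $P^2\le n_{\rm steps}h\le1/\delta$, then for every even $M\ge2$,*
$$
W_2\big(\mathrm{Law}(\widehat Z),p\big)\le d^2P^{-1/6}.
$$

*(b) The law of $z_1$ under $\mu_P$ satisfies the same bound. This part also holds when sign factors are allowed.*

Given $\exp(-cd^{1/20})\le\alpha\le1$, take $P=\lceil d^{12}\alpha^{-6}\rceil$, $\sigma=P^3$, $\delta=P^{-6}$ and $M=2$. The error is then at most $\alpha$, using $(d/\alpha)^{O(1)}$ training points, arithmetic operations and Gaussian draws. These choices do not depend on the orientation or on the factors. Independent runs give independent samples. For scale, a data point has norm $\sqrt d$.

### 3.3 Target at large bandwidth

Let $\sigma>0$ and $\tau=\delta^2/\sigma$. For training points on the sphere, expanding the Gaussian kernel gives
$$
V(z)=\mathrm{const}+\frac{\|z\|^2}{2\delta^2}-\frac1\tau F\Big(\frac z\sigma\Big),\qquad F(u)=\mathbb E_\varepsilon f_\tau(u+\varepsilon),\qquad f_\tau(v)=\tau\log\sum_ie^{x_i^\top v/\tau}.\tag{3}
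$$
Let $\bar F$ be the expectation of $F$ over the training set. The cumulant forms of $p$ are
$$
\kappa_3(u)=\mathbb E(u^\top X)^3,\qquad \kappa_4(u)=\mathbb E(u^\top X)^4-3\|u\|^4.
$$
Let $r=X^\top X'/d$ for independent $X,X'\sim p$, and let $r_0$ be the same overlap for the uniform law on the sphere. Set
$$
\ell=\log N,\qquad b=\sqrt{2\ell/d},\qquad \Gamma=d^{-3}+\sum_{k=3}^5|\mathbb Er^k-\mathbb Er_0^k|.
$$

**Proposition 2 (Cumulant expansion).** *Let $p$ be $K$-regular, $d\ge d_0(K)$, $d\le N\le\exp(d^{1/20})$ and $\tau\le d^{-3}$. Then*
$$
\mathbb E\sup_{\|u\|\le1}\|\nabla F(u)-\nabla\bar F(u)\|^2\le Cd^2N^{-1/2}.\tag{4}
$$
*For $\|u\|\le1$, up to a polynomial of degree two,*
$$
\bar F(u)=a_3\kappa_3(u)+a_4\kappa_4(u)-a_0\|u\|^4+E_3(u)+E_4(u)+E_{\ge5}(u).\tag{5}
$$
*Here $a_3\sim b^2/6$, $a_4\sim b^3/24$ and $a_0\sim b/(8d)$ as $d\to\infty$, uniformly in $N$. For $k=3,4$, $E_k$ is a form of degree $k$ with $\|E_k\|_F\le C_K\ell^9\sqrt d\,\Gamma$. Finally, $|E_{\ge5}(u)|\le\sqrt d\,\|u\|^5$.*

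The sum over particles of any quadratic polynomial is constant on $\mathcal M_P$. Moment matching therefore deletes the dominant part of $V$ exactly, and (5) describes what remains. Moreover $\|y_j\|^2\le P$ on $\mathcal M_P$. When $P\ll\sigma^2$, no particle can leave the region in which the expansion is valid.

To state a general consequence, put $s_\delta=\sqrt{1+\delta^2}$ and
$$
\bar U(Y)=-\frac1\tau\sum_j\bar F(s_\delta y_j/\sigma),\qquad \bar\mu(dY)\propto e^{-\bar U(Y)}\,\mathcal U(dY).
$$
The law $\bar\mu$ does not depend on the training set. It is invariant under every orthogonal symmetry of $p$, applied to all particles at once.

**Proposition 3 (The equilibrium forgets the training set).** *Let $p$ be $K$-regular and $d\ge d_0(K)$, and assume (2). With probability at least $1-N^{-1/5}$, $\mathrm{TV}(\mu_P,\bar\mu)\le N^{-1/10}$.*

Theorem 1 rests on two further observations. For a Stiefel product, the quartic part of $\bar U$ controls the squared distance of the particles to $\mathcal X$. Dissipation of free energy then keeps them near $\mathcal X$. In addition, $\bar U$ has the hidden rotational symmetries of $p$, and the diffusion randomizes them in time $O(Pd)$. No mixing estimate on $\mathcal M_P$ is needed.

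### 3.4 Failure of the naive and large-particle targets

**Proposition 4 (Lower bounds at all bandwidths).** *Let $p$ be uniform on a product of $d/2$ circles, with $d\ge d_0$ and $d^3\le N\le e^{c\sqrt d}$. With probability at least $1-Cd^2/N$, simultaneously for all $\delta>0$ and $\sigma\ge0$,*
$$
W_2(q,p)\ge c\sqrt d,\qquad W_2(\rho_N,p)\ge c\sqrt{d/\log N}.
$$
*Moreover, $X\sim p$ has expected distance at least $\sqrt d-C\sqrt{\log N}$ from the convex hull of the training set.*

Thus, for the same training set and bandwidths, the equilibrium is accurate at the finite $P$ of Theorem 1 and inaccurate as $P\to\infty$. Exact estimation of the tilting parameters of $\rho_N$ cannot reproduce the finite-particle guarantee. The last assertion rules out every sampler that returns convex combinations of training points.

## 4 Conclusion and discussion

At large bandwidth, score smoothing converts a training set into its low-order cumulants, and moment matching removes the first two. On Stiefel products, the remaining energy identifies the manifold and its symmetries from polynomially many samples. The algorithm of [1] then produces new samples from the correct law in polynomial time, although it is initialized at the training points.

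The results have several limits:

- The exponents and the threshold $d_0$ are far from practical values, and (2) does not contain the experimental settings of [1].
- Theorem 1 concerns the marginal law of one particle. It makes no claim of independence within a batch.
- The score estimator uses all training points. The nearest-neighbor estimator is not covered.
- Propositions 2 and 3 hold for all regular laws, but we prove recovery only for the uniform laws above. A sampler driven by two cumulants should not be expected to recover arbitrary laws.

## A Symbols and notation

Throughout the proofs, $d$ is sufficiently large.

| Symbol | Definition |
|---|---|
| $c$, $C$, $C_K$ | Positive constants. Only $C_K$ depends on $K$. |
| $\lVert\cdot\rVert_F$ | Frobenius norm. For a form, the norm of its symmetric coefficient tensor. |
| $\lVert f\rVert_{L^s}$ | Norm under $\mathcal N(0,I_d)$, unless another law is named. |
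| $\theta$, $\xi$ | A uniform unit vector, and $\xi=\sqrt d\,\theta_1$. |
| $T$ | The simulation time $n_{\rm steps}h$. |
| $\mathrm{poly}$ | A quantity at most $\delta^{-C}$, with $C$ absolute and independent of $C_0$. |

Under the hypotheses of Theorem 1, each of $d,P,\sigma,T$ is at most $1/\delta$.

## B Proof of Proposition 2

The proof has six steps. The first proves (4). The next three linearize the expected support function of the training set. The last two compute its Taylor coefficients after smoothing. Step 3 uses the two-point method for random projections [17, 18], here at tail probabilities of order $1/N$.

**Setup.** Let $\mathsf J_k$ be the projection onto Hermite polynomials of degree $k$. For $f\in L^2$,
$$
\mathbb Ef(u+\varepsilon)=\mathbb E\big[f(\varepsilon)e^{u^\top\varepsilon-u^\top u/2}\big]=\sum_k[f]_k(u),\qquad \|[f]_k\|_F=\frac{\|\mathsf J_kf\|_{L^2}}{\sqrt{k!}},\tag{6}
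$$
where $[f]_k$ is a form of degree $k$. Gaussian hypercontractivity [16, Chapter 5] states that
$$
\sum_k\vartheta^k\|\mathsf J_kf\|_{L^2}^2\le\|f\|_{L^{1+\vartheta}}^2,\qquad 0<\vartheta\le1.\tag{7}
$$

Put $\omega_k(s)=c_d(1-s^2/d)_+^{k+(d-3)/2}$, with $c_d$ chosen so that $\omega_0$ is the density of $\xi$. Let $Q(s)=\mathbb P(\xi>s)$, so that $Q(s)\le e^{-s^2/2}$ for $s\ge0$. Since $\ell^2=o(d)$, both $\omega_0$ and $Q$ equal $1+o(1)$ times their standard Gaussian counterparts, uniformly on $|s|\le\sqrt{12\ell}$.

**Step 1: Fluctuations.** Define the Hilbert norm $\|f\|_\circ^2=\sum_k10^{-k}\|\mathsf J_kf\|_{L^2}^2$. By (6) and Cauchy–Schwarz,
$$
\sup_{\|u\|\le1}\|\nabla\mathbb Ef(u+\varepsilon)\|\le\sum_kk\|[f]_k\|_F\le C\|f\|_\circ .
$$
Let $D_i$ be the decrease in $f_\tau$ when $x_i$ is deleted. The Efron–Stein inequality, applied to each Hermite coefficient, and (7) give
$$
\mathbb E\|f_\tau-\mathbb Ef_\tau\|_\circ^2\le\sum_i\mathbb E\|D_i\|_{L^{1.1}}^2 .
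$$
Writing $m_i(v)=\max_{j\ne i}x_j^\top v$, we have
$$
0\le D_i(v)\le\tau\log\big(1+e^{(x_i^\top v-m_i(v))/\tau}\big)\le1+2\sqrt d\,\|v\|.
$$

Except with probability $N^2e^{-cd/K^2}$, all distinct training points satisfy $x_j^\top x_{j'}\le10^{-4}d$. The exceptional event contributes at most $Cd^2N^3e^{-cd/K^2}$, which is negligible.

Off that event, Slepian's inequality compares $m_i(\varepsilon)/\sqrt d$ with $\sqrt{0.9999}\max_{j\ne i}\eta_j+0.01\eta_0$, where the $\eta_j$ are independent standard normals. It gives
$$
\mathbb P\big(m_i(\varepsilon)\le\sqrt{1.85d\ell}\big)\le\mathbb P\big(\max_{j\ne i}\eta_j\le\sqrt{1.9\ell}\big)+\mathbb P\big(\eta_0\le-1.8\sqrt\ell\big)\le2/N.
$$
Also $\mathbb P(x_i^\top\varepsilon>\sqrt{1.8d\ell})\le N^{-0.9}$. Outside these two events, $m_i(\varepsilon)-x_i^\top\varepsilon\ge\ell$, so $D_i\le1/N$. Hölder's inequality with $1/1.1=1/1.2+1/13.2$ yields
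$$
\|D_i\|_{L^{1.1}}\le N^{-1}+Cd\,(3N^{-0.9})^{1/1.2}\le CdN^{-3/4}.
$$
Summing the squares proves (4).

**Step 2: Linearizing the expected maximum.** Let $\bar f(v)=\mathbb E\max_ix_i^\top v$. Then $0\le\mathbb Ef_\tau-\bar f\le\tau\ell$. Put $Q_\theta(s)=\mathbb P_X(X^\top\theta>s)$ and $\psi(a)=1-(1-a)^N$. We have
$$
\bar f(\theta)=-\sqrt d+\int_{-\sqrt d}^{\sqrt d}\psi(Q_\theta(s))\,ds .
$$
Let $t_N$ be the expected maximum of $N$ independent copies of $\xi$, and let $\chi(a)=\int_{-\sqrt d}^a\psi'(Q(s))\,ds$. Expanding $\psi$ about $Q(s)$ gives
$$
\bar f(\theta)=t_N+\big[\mathbb E_X\chi(X^\top\theta)-\mathbb E\chi(\xi)\big]+R(\theta),\tag{8}
$$
where $R$ is the integral of the Taylor remainder.

For $0<a\le1$ and $0\le a'\le1$,
$$
|\psi(a')-\psi(a)-\psi'(a)(a'-a)|\le C\min(N^2,a^{-2})(a'-a)^2 .
$$
The first bound follows from $|\psi''|\le N^2$. For the second, if $a'\ge a/2$, then $|\psi''|\le N^2(1-a/2)^{N-2}\le Ca^{-2}$ between the two points. If $a'<a/2$, the left side is at most $2$.

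Since $\mathbb E_\theta Q_\theta=Q$, it follows that
$$
\mathbb E_\theta|R|\le C\int_{-\sqrt d}^{\sqrt d}\min\big(N^2,Q(s)^{-2}\big)\operatorname{Var}_\theta Q_\theta(s)\,ds.\tag{9}
$$

**Step 3: Variance of the projected tails.** For points $x,x'$ of norm $\sqrt d$ with $x^\top x'/d=a$, let $H_s(a)=\mathbb P_\theta(x^\top\theta>s,\ x'^\top\theta>s)$. For uniform data, $Q_\theta\equiv Q$. Therefore
$$
\operatorname{Var}_\theta Q_\theta(s)=\mathbb EH_s(r)-\mathbb EH_s(r_0).
$$
The difference $H_{-s}-H_s$ does not depend on $a$, so we may take $s\ge0$.

Let $\varrho$ be the length of the projection of $\theta$ on a plane containing $x$ and $x'$. Then $\mathbb P(\varrho^2>y)=(1-y)_+^{(d-2)/2}$. Given $\varrho>s/\sqrt d$, the two events are arcs whose intersection has length $\big(2\arccos(s/(\sqrt d\varrho))-\arccos a\big)_+$. Differentiating in $a$ gives
$$
H_s'(a)=\frac1{2\pi\sqrt{1-a^2}}\Big(1-\frac{2s^2}{d(1+a)}\Big)_+^{(d-2)/2}.
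$$

Suppose $s^2\le12\ell$. This expression extends analytically to the complex disc $|a|\le1/\ell$. There the logarithm of its last factor is $-s^2+O(1)$. By Cauchy's estimates, the $k$th Taylor coefficient of $H_s$ is at most $Ce^{-s^2}\ell^{k-1}$ in modulus, for $k\ge1$.

The remainder after degree five is thus at most $Ce^{-s^2}\ell^5a^6$ on $|a|\le1/(2\ell)$, and at most $C\ell^5$ on $[-1,1]$. Sub-Gaussianity gives $\mathbb Er^6\le C_Kd^{-3}$ and
$$
\mathbb P\big(|r|>1/(2\ell)\big)\le2e^{-d/(8K^2\ell^2)}\le N^{-20},
$$
and likewise for $r_0$. Both overlaps have mean $0$ and second moment $1/d$, so the terms of degree at most two cancel. Using $e^{-s^2}\Gamma\ge N^{-15}$, we obtain
$$
\operatorname{Var}_\theta Q_\theta(s)\le C_Ke^{-s^2}\ell^5\Gamma\le C_K\ell^6\Gamma\,Q(s)^2,\qquad s^2\le12\ell .
$$
For $s^2>12\ell$ the variance is at most $e^{-s^2/2}$, which contributes $O(N^{-4})$ to (9). Hence $\mathbb E_\theta|R|\le C_K\ell^7\Gamma$.

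**Step 4: Low-degree part of the remainder.** Extend $R$ to $\mathbb R^d$ by $R(v)=\|v\|R(v/\|v\|)$. Then $\|R\|_{L^1}\le A:=C_K\sqrt d\,\ell^7\Gamma$, where $A\ge N^{-3}$. Since $|\psi'|\le N$, we also have $\|R\|_{L^2}\le4dN\le4N^2$. Interpolation gives
$$
\|R\|_{L^{1+1/\ell}}\le A\,(4N^5)^{2/\ell}\le CA .
$$
Applying (7) with $\vartheta=1/\ell$, we get
$$
\|[R]_k\|_F\le C_K\ell^9\sqrt d\,\Gamma,\qquad k=3,4.\tag{10}
$$

**Step 5: The linear term.** For $\|x\|^2=d$, let $\chi_x(v)=\|v\|\chi(x^\top v/\|v\|)$. This function is invariant under the orthogonal maps that fix $x$. Hence $[\chi_x]_k$ is a linear combination of the forms $(x^\top u)^{k-2j}\|u\|^{2j}$, with coefficients independent of $x$. Define $a_k$ as the coefficient for $j=0$.

The homogeneous extension of the bracket in (8) is the average of $\chi_x$ under $p$ minus its average under the uniform law. These laws have the same first two moments. The cubic and quartic terms of the bracket are therefore
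$$
a_3\kappa_3(u)\qquad\text{and}\qquad a_4\Big(\kappa_4(u)+\frac6{d+2}\|u\|^4\Big).\tag{11}
$$

To find $a_k$, take $x=\sqrt d\,e_1$ and the complex vector $u=e_1+\mathrm ie_2$, for which $u^\top u=0$. By (6),
$$
a_kd^{k/2}=\frac{\mathbb E\|\varepsilon\|^{k+1}}{k!}\,\mathbb E\big[\chi(\xi)(\theta_1+\mathrm i\theta_2)^k\big].
$$
The Laplace and Rodrigues formulas for Gegenbauer polynomials [19, Chapter 2] state that
$$
\mathbb E\big[(\theta_1+\mathrm i\theta_2)^k\mid\xi=s\big]\,\omega_0(s)=\frac{(-1)^kd^{k/2}\,\omega_k^{(k)}(s)}{(d-1)(d+1)\cdots(d+2k-3)} .
$$
Now $\chi''$ is $N$ times the density of $\xi^*$, the maximum of $N-1$ independent copies of $\xi$. Two integrations by parts give
$$
a_k=\frac{1+o(1)}{k!\,d^{(k-1)/2}}\;N\,\mathbb E\big[(-1)^k\omega_k^{(k-2)}(\xi^*)\big].
$$

Let $t=\sqrt{2\ell}$ and fix a small $\iota>0$. For $k=3,4$, direct differentiation and the Gaussian Mills ratio show that
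$$
(-1)^k\omega_k^{(k-2)}(s)=\big(1+O(\iota)+o(1)\big)\,t^{k-1}Q(s)\qquad\text{on the window }|s/t-1|\le\iota .
$$
Also $|\omega_k^{(k-2)}(s)|\le C(1+s^2)e^{-s^2/2}$ for all $s$.

Above the window, both this function and $Q$ are $o(1/N)$. Below it, both are bounded, and $\mathbb P(\xi^*<(1-\iota)t)\le\exp(-N^{\iota})$. Finally, $N\,\mathbb EQ(\xi^*)=1$ by exchangeability. Letting $\iota\downarrow0$ gives $a_k\sim b^{k-1}/k!$. The same tail bounds give $t_N\sim t$.

**Step 6: Assembly.** The constant in (8) extends to $t_N\|v\|$. Its cubic term vanishes and its quartic term is a multiple of $\|u\|^4$. We have
$$
\Delta^2\|v\|=-(d-1)(d-3)\|v\|^{-3},\qquad \Delta^2\|u\|^4=8d(d+2),
$$
so this multiple is $-(1+o(1))\,b/(8d)$. The radial term in (11) has coefficient $O(b^3/d)=o(b/d)$. Define $-a_0$ as the sum of the two coefficients.

The errors $E_3,E_4$ come from (10) and from $|\mathbb Ef_\tau-\bar f|\le\ell d^{-3}$. Finally, $\mathbb Ef_\tau$ is $\sqrt d$-Lipschitz, so its Gaussian variance is at most $d$. By (6), the terms of degree at least five sum to at most
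$$
\sqrt d\sum_{k\ge5}\frac{\|u\|^k}{\sqrt{k!}}\le\sqrt d\,\|u\|^5
$$
in absolute value. ∎

## C The quartic energy of a Stiefel product

Let $p$ be uniform on $\mathcal X$, with sign factors allowed. The group $\mathbb G=\prod_lO(n_l)$ acts by left multiplication on the blocks. It contains $-I_d$, preserves $p$, and is transitive on $\mathcal X$. Without sign factors, the subgroup $\mathbb G_0=\prod_lSO(n_l)$ is also transitive.

For $u=(U_l)_l$, define
$$
\mathsf S(u)=\big(U_l^\top U_l/\sqrt{n_l}\big)_l,\qquad s_*=\big(\sqrt{n_l}\,I_{m_l}\big)_l .
$$
Choose an orthonormal basis $(T_a)$ of $\bigoplus_l\mathrm{Sym}_{m_l}$, with each element in a single block. The coordinates of $\mathsf S(u)$ are $u^\top A_au$, where the matrices $A_a=I_{n_l}\otimes T_a/\sqrt{n_l}$ are orthonormal. We have $\langle\mathsf S(u),s_*\rangle=\|u\|^2$ and $\|s_*\|^2=d$. For every $x\in\mathcal X$,
$$
\operatorname{dist}(u,\mathcal X)\le\|\mathsf S(u)-s_*\|\le\|uu^\top-xx^\top\|_F.\tag{12}
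$$
The first inequality follows from $|s-\sqrt n|\le|s^2-n|/\sqrt n$, applied to the singular values of each block. The second is Bessel's inequality.

**Lemma 1 (Coercivity).** *The law $p$ is $\sqrt2$-regular. Under the conditions of Proposition 2, the cubic term of $\bar F$ vanishes. Its quartic term is $-a_4B(\mathsf S(u))$, for a quadratic form $B$ satisfying*
$$
d^{-1/2}\|w\|^2\le B(w)\le d\,\|w\|^2 .
$$

*Proof.* **Step 1: Regularity.** Only sub-Gaussianity needs proof, and it is standard for signs. Write an $n\times m$ Gaussian matrix as $W=O(W^\top W)^{1/2}$. The frame $O$ is uniform and independent of $W^\top W$. Thus $\mathbb E[W\mid O]=(\mathbb Es)\,O$, where $s$ is a uniformly chosen singular value of $W$.

Since $\mathbb Es^2=n$ and $\mathbb Es^4=n(n+m+1)\le2n^2$, Hölder's inequality gives $\mathbb Es\ge\sqrt{n/2}$. Conditional Jensen then gives $K^2=2$ for $\sqrt n\,O$. The blocks are independent, so the same constant holds for $p$.

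**Step 2: The cumulant.** A Haar orthogonal matrix satisfies
$$
\mathbb EO_{11}^4=\frac3{n(n+2)},\qquad \mathbb EO_{11}^2O_{22}^2=\mathbb E\frac{O_{11}^2(1-O_{21}^2)}{n-1}=\frac{n+1}{(n-1)n(n+2)} .
$$
In one block, $\langle X,U\rangle$ has the law of $\sqrt n\sum_js_jO_{jj}$, where the $s_j$ are the singular values of $U$. Expanding its fourth power gives
$$
-\kappa_4(U)=\frac{6n}{(n-1)(n+2)}\big(n\|w\|_F^2-(\operatorname{tr}w)^2\big),\qquad w=U^\top U/\sqrt n .
$$
As a quadratic form in $w$, this has eigenvalues at most $6$ and at least
$$
\frac{6n(n-m)}{(n-1)(n+2)}\ge\frac{5(n-m)}n\ge\frac5{m+1}\ge\frac2{\sqrt d}.
$$
A sign factor gives $2w^2$. Cumulants add over independent blocks. Hence $-\kappa_4=B_0\circ\mathsf S$, where $B_0$ has spectrum in $[2/\sqrt d,6]$.

In particular $|\kappa_4(x)|\le6d$ on $\mathcal X$. So $\mathbb Er^4=3d^{-2}+O(d^{-3})$, while $\mathbb Er_0^4=3/(d(d+2))$. The odd moments vanish, and therefore $\Gamma\le Cd^{-3}$.

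**Step 3: The error term.** The function $\bar F$ is $\mathbb G$-invariant. It is therefore even, and $E_4$ is $\mathbb G$-invariant. The first fundamental theorem of invariant theory [20] says that $O(n)$-invariant polynomials in $U$ are polynomials in $U^\top U$. Consequently
$$
E_4(u)=\sum_{a,b}D_{ab}(u^\top A_au)(u^\top A_bu)
$$
for a symmetric matrix $D$. Symmetrizing the tensor $\sum D_{ab}A_a\otimes A_b$ gives
$$
\|E_4\|_F^2=\tfrac13\|D\|_F^2+\tfrac23\sum_{a,b,c,e}D_{ab}D_{ce}\operatorname{tr}(A_aA_cA_bA_e).
$$
The trace vanishes unless all four indices lie in one block $l$. In that case it equals $n_l^{-1}\operatorname{tr}(T_aT_cT_bT_e)$.

Let $D^{(l)}$ be the corresponding diagonal block of $D$. The same identity for the tensor $\sum D^{(l)}_{ab}T_a\otimes T_b$ has a nonnegative left side. Hence
$$
\sum D^{(l)}_{ab}D^{(l)}_{ce}\operatorname{tr}(T_aT_cT_bT_e)\ge-\tfrac12\|D^{(l)}\|_F^2 .
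$$
For a sign factor this sum is nonnegative, and for every other factor $n_l\ge2$. Therefore $\|E_4\|_F^2\ge\|D\|_F^2/6$.

Since $a_4\ge d^{-3/2}$ and $\ell\le d^{1/20}$, Proposition 2 gives $\|D\|_F/a_4\le C\ell^9/d=o(d^{-1/2})$. Set
$$
B(w)=B_0(w)+\frac{a_0}{a_4}\langle w,s_*\rangle^2-\frac{w^\top Dw}{a_4}.
$$
The middle term is nonnegative and has norm $O(b^{-2})=o(d)$. Both bounds follow. ∎

## D Approximate sampling by finite-step MM-SOLD

In this appendix $p$ is any $K$-regular law and (2) holds.

### D.1 Removing the training set

We first record a fact about Cholesky factors. For symmetric $S$, let $\mathsf U(S)$ be the upper triangular matrix with $\mathsf U(S)+\mathsf U(S)^\top=S$. The upper Cholesky factor $I+E$ of $I+S$ solves $E=\mathsf U(S-E^\top E)$. For complex $\|S\|_F\le1/8$, this map is a contraction on $\|E\|_F\le1/4$. Thus $E$ is analytic in $S$. Its derivatives of each fixed order are bounded on $\|S\|_F\le1/16$, independently of the dimension.

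Put $\zeta=N^{-1/8}$. Call the training set *good* if
$$
\sup_{\|u\|\le1}\|\nabla F(u)-\nabla\bar F(u)\|+\|\mu^*\|+\|\widehat\Sigma_N-I_d\|_F\le\zeta .
$$
We have $\mathbb E\|\mu^*\|^2=d/N$ and $\mathbb E\|N^{-1}\sum_ix_ix_i^\top-I_d\|_F^2\le d^2/N$. Together with (4), these show that the set is good with probability at least $1-Cd^2N^{-1/4}\ge1-N^{-1/5}$.

For a good set, $\|L^*-s_\delta I_d\|_F\le C\zeta$, and $\|z_j\|\le\sigma$ throughout $\mathcal M_P$. The sum $\sum_j\|z_j\|^2$ is constant on $\mathcal M_P$. The derivatives of $\bar F$ of orders one to four are bounded by $C\sqrt d$, because $\bar F$ is a Gaussian convolution of a $\sqrt d$-Lipschitz function. From (3) we obtain
$$
\operatorname{osc}_{\mathcal M_P}(F_P-\bar U)+\sup_{\mathcal M_P}\|\nabla F_P-\nabla\bar U\|_F\le\mathrm{poly}\cdot\zeta .\tag{13}
$$
Here and below, $\nabla$ and $\Delta$ on $\mathcal M_P$ refer to the induced Frobenius metric.

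*Proof of Proposition 3.* By (13), $|\log(d\mu_P/d\bar\mu)|\le\mathrm{poly}\cdot N^{-1/8}$. This gives the claim once $C_0$ is large. ∎

### D.2 Derivative bounds uniform in time

Let $(J_a)$ be an orthonormal basis of the skew $P\times P$ matrices that annihilate $\mathbf 1_P$. Let $\partial_a$ denote differentiation along the vector field $Y\mapsto J_aY$. Its flow consists of isometries, so $\partial_a$ commutes with $\Delta$. Define
$$
\|v\|_k=\max_{0\le j\le k}\ \max_{a_1,\dots,a_j}\ \sup_{\mathcal M_P}|\partial_{a_1}\cdots\partial_{a_j}v| .
$$
Every tangent vector $H$ at $Y$ equals $J(Y,H)Y$, where
$$
J(Y,H)=P^{-1}(HY^\top-YH^\top)-P^{-2}Y(Y^\top H)Y^\top
$$
lies in the span of the $J_a$. Thus the derivative of $v$ along $H$ is $\sum_a\langle J(Y,H),J_a\rangle\,\partial_av$.

If $A$ is within distance $1$ of $\mathcal M_P$, its centered version $A_c$ satisfies $\|A_c^\top A_c/P-I_d\|_F\le3/\sqrt P$. By the Cholesky fact, $\mathcal R$ has poly-bounded derivatives up to order four on this neighborhood. Iterating the chain rule gives the following statement.

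> (∗) For $k\le4$, the Euclidean derivatives of $v\circ\mathcal R$ up to order $k$ are at most $\mathrm{poly}\cdot\|v\|_k$ on this neighborhood. Conversely, $\|v\|_k$ is at most $\mathrm{poly}$ times the $C^k$ norm of any extension of $v$.

For $A\in\mathbb R^{P\times d}$, put $D_Yv[A]=D^2(v\circ\mathcal R)(Y)[\Pi_YA,\Pi_YA]$. Let $(E_j)$ be an orthonormal tangent basis at $Y$. We use two identities established in the proof of [1, Lemma 1]:
$$
\sum_jE_j^\top E_j=c_PI_d\quad\text{with }c_P=P-1-\tfrac{d+1}2,\qquad\qquad \sum_jD_Yv[E_j]=\Delta v(Y).\tag{14}
$$

Let $\mathcal L=\Delta-\langle\nabla\bar U,\nabla\,\cdot\,\rangle$, with semigroup $\mathsf P_t$. By (∗) and (14), $\|\mathcal Lv\|_k\le\mathrm{poly}\cdot\|v\|_{k+2}$ for $k\le2$.

**Lemma 2 (Regularity of the semigroup).** *For smooth $v$, $\sup_{t\ge0}\|\mathsf P_tv\|_4\le\mathrm{poly}\cdot\|v\|_4$.*

*Proof.* The second fundamental form of $\mathcal M_P$ is $\mathrm{II}(H,H')=-P^{-1}Y\operatorname{sym}(H^\top H')$. The Gauss equation and (14) give
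$$
P\,\mathrm{Ric}(H,H)=c_P\|H\|_F^2-\sum_j\|\operatorname{sym}(H^\top E_j)\|_F^2\ge(c_P-d)\|H\|_F^2\ge0 .
$$
Under nonnegative Ricci curvature, $\|\nabla e^{t\Delta}w\|_\infty\le\|w\|_\infty/\sqrt{2t}$ [16, Theorem 4.7.2]. The $\partial_a$ commute with $e^{t\Delta}$, and $\|J_aY\|_F\le\sqrt P$. Hence
$$
\|e^{t\Delta}w\|_k\le\|w\|_k,\qquad \|e^{t\Delta}w\|_{k+1}\le\sqrt{P/t}\,\|w\|_k\qquad(0<t\le1).
$$
The drift $\mathcal B=\mathcal L-\Delta$ satisfies $\|\mathcal Bw\|_k\le\Lambda\|w\|_{k+1}$ for $k\le3$, with $1\le\Lambda\le\mathrm{poly}$.

Fix a finite time horizon, and let $m_k<\infty$ be the supremum of $\|\mathsf P_tv\|_k$ up to that horizon. Set $t_0=1/(16P\Lambda^2)$ and $t_1=\min(t,t_0)$. Duhamel's formula reads
$$
\mathsf P_tv=e^{t_1\Delta}\mathsf P_{t-t_1}v+\int_0^{t_1}e^{s\Delta}\mathcal B\,\mathsf P_{t-s}v\,ds .
$$
It gives
$$
m_{k+1}\le\|v\|_{k+1}+4P\Lambda\,m_k+\tfrac12m_{k+1}.
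$$
Start from $m_0\le\|v\|_0$ and iterate four times. The resulting bound does not depend on the horizon. ∎

### D.3 The LM update

We use the telescoping method of [21]. The test function is corrected for the reused noise, in the spirit of the postprocessing interpretation of LM in [22].

**Lemma 3 (Weak error).** *For a good training set, $T\le1/\delta$, $h\le1$ and smooth $\Psi$,*
$$
\big|\mathbb E\Psi(Y_{n_{\rm steps}})-\mathbb E\,\mathsf P_T\Psi(Y_0)\big|\le\mathrm{poly}\cdot\|\Psi\|_4\,(\sqrt h+\zeta).
$$

*Proof.* Normalize $\|\Psi\|_4=1$ and put $e=\sqrt{h/2}$. For $v$ with $\|v\|_4\le\mathrm{poly}$, define
$$
\tilde v(Y,\Xi)=v(Y)+e\langle\nabla v(Y),\Xi\rangle+\tfrac{e^2}2\big(D_Yv[\Xi]-\Delta v(Y)\big).
$$
Consider one step of (1) from $Y$ to $Y^+$, with old noise $\Xi'$ and new noise $\Xi$. Condition on the past. The matrix $\widehat G$ is bounded by $\mathrm{poly}$, since $\|c(\cdot)\|\le\sqrt d$. It is independent of $\Xi$, and $\mathbb E\,\Pi_Y\widehat G=\nabla F_P(Y)$.

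Expand $v$, $\nabla v$ and $Dv$ along the retraction, to orders two, one and zero respectively. For increments of norm at most $1$, the remainders are controlled by (∗). For larger increments the same remainder bounds hold trivially, because the functions and their Taylor coefficients are poly-bounded. Using (14), up to errors $\mathrm{poly}\cdot h^{3/2}(1+\|\Xi'\|_F^3)$,
$$
\begin{aligned}
\mathbb E\,v(Y^+)&=v+e\langle\nabla v,\Xi'\rangle-h\langle\nabla F_P,\nabla v\rangle+\tfrac{e^2}2\big(D_Yv[\Xi']+\Delta v\big),\\
e\,\mathbb E\langle\nabla v(Y^+),\Xi\rangle&=e^2\sum_j\langle\partial_{E_j}\nabla v,E_j\rangle=e^2\Delta v,\\
\tfrac{e^2}2\,\mathbb E\big(D_{Y^+}v[\Xi]-\Delta v(Y^+)\big)&=0 .
\end{aligned}
$$
The three right sides sum to $\tilde v(Y,\Xi')+2e^2\Delta v-h\langle\nabla F_P,\nabla v\rangle$. Since $2e^2=h$, (13) gives
$$
\mathbb E\,\tilde v(Y_{k+1},\Xi_k)=\mathbb E\big[\tilde v(Y_k,\Xi_{k-1})+h\mathcal Lv(Y_k)\big]+O\big(\mathrm{poly}\cdot(h^{3/2}+h\zeta)\big).
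$$

Apply this with $v=v_{k+1}$, where $v_k=\mathsf P_{T-kh}\Psi$. Lemma 2 gives
$$
\|v_k\|_4\le\mathrm{poly},\qquad \|v_k-v_{k+1}\|_2\le\mathrm{poly}\cdot h,\qquad \|v_k-v_{k+1}-h\mathcal Lv_{k+1}\|_0\le\mathrm{poly}\cdot h^2 .
$$
Hence $\mathbb E\,\tilde v_k(Y_k,\Xi_{k-1})$ changes by at most $\mathrm{poly}\cdot(h^{3/2}+h\zeta)$ in each step. Sum over the $T/h$ steps. Removing the corrections at the two endpoints costs $\mathrm{poly}\cdot\sqrt h$. ∎

## E Proof of Theorem 1

**Setup.** Fix a good training set and a $1$-Lipschitz function $\phi$ on $\mathbb R^d$. Convolving $\phi$ with $\mathcal N(0,P^{-2}I_d)$ changes it by at most $\sqrt d/P$. We make this replacement and subtract a constant so that $\phi(0)=0$. Then
$$
\Psi(Y)=\frac1P\sum_j\phi(y_j)
$$
satisfies $|\Psi|\le\sqrt d$ and $\|\Psi\|_4\le\mathrm{poly}$. We show that $\mathbb E\Psi$ is within $O(d^3P^{-1/3})$ of $\int\phi\,dp$, both for the algorithm and at equilibrium.

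**Step 1: The constrained energy.** The statistic $\mathsf S(y)$ is linear in $yy^\top$. Therefore $P^{-1}\sum_j\mathsf S(y_j)=s_*$ on $\mathcal M_P$, and
$$
\frac1P\sum_jB(\mathsf S(y_j))=B(s_*)+\mathcal E(Y),\qquad \mathcal E(Y):=\frac1P\sum_jB\big(\mathsf S(y_j)-s_*\big).
$$
Also $\sum_j\|y_j\|^5\le P^{5/2}d$. Substituting (5) and Lemma 1 into the definition of $\bar U$ gives
$$
\bar U=\mathrm{const}+\beta P\,(\mathcal E+\mathcal E'),\qquad \beta=\frac{a_4s_\delta^4}{\delta^2\sigma^3}\ge d^{-3/2}\delta^{-1/2},\qquad |\mathcal E'|\le\frac{2d^3P^{3/2}}\sigma\le\frac1P.\tag{15}
$$

**Step 2: The initial configuration.** The retraction is unchanged by adding a common vector to all rows. It is also unchanged by right multiplication by an upper triangular matrix with positive diagonal. Hence $Y_0=\mathcal R(Z_0)$.

The rows of $Z_0$ are $x_{I_j}+\delta\varepsilon_j$, with independent uniform indices $I_j$. By Chebyshev's inequality, the following hold with probability $1-O(P^{-1/3})$:

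- $\delta\|\varepsilon_j\|\le1/P$ for every $j$;
- the mean of the rows has norm $O(dP^{-1/3})$;
- their covariance is within $O(dP^{-1/3})$ of $I_d$ in Frobenius norm.

The complementary event changes $\mathbb E\,\mathsf P_T\Psi(Y_0)$ by $O(\sqrt d\,P^{-1/3})$. We therefore fix $Y_0$ in this event. By the Cholesky fact, each row of $Y_0$ is within $O(d^{3/2}P^{-1/3})$ of $x_{I_j}\in\mathcal X$.

Let $\nu_0$ be $\mathcal U$ conditioned on the Frobenius ball of radius $\delta^{C_1}$ about $Y_0$. By Lemma 2 and (∗), an absolute constant $C_1\ge1$ can be chosen so that
$$
\Big|\mathsf P_T\Psi(Y_0)-\int\Psi\,d\nu_T\Big|\le\frac1P,\qquad \nu_T:=\nu_0\mathsf P_T .
$$
By (12) and Lemma 1, $\mathcal E\le Cd^5P^{-2/3}$ on this ball.

The manifold $\mathcal M_P$ is covered by $(3\sqrt{Pd}\,\delta^{-C_1})^{Pd}$ balls of this radius centered on it. They have equal $\mathcal U$-measure by homogeneity. Hence
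$$
\mathrm{KL}(\nu_0\|\mathcal U)\le CPd\log(1/\delta).
$$

**Step 3: Distance to the manifold.** Let $\nu$ be either $\nu_T$ or $\bar\mu$. In both cases $\mathrm{KL}(\nu\|\bar\mu)\le\mathrm{KL}(\nu_0\|\bar\mu)$. For $\nu_T$ this is the data-processing inequality, since $\bar\mu$ is invariant under $\mathsf P_T$. Expanding both sides and using $\mathrm{KL}(\nu\|\mathcal U)\ge0$ gives
$$
\int\bar U\,d\nu\le\int\bar U\,d\nu_0+\mathrm{KL}(\nu_0\|\mathcal U).
$$
By (15) and $\delta\le P^{-6}$,
$$
\int\mathcal E\,d\nu\le Cd^5P^{-2/3}+\frac2P+Cd^{5/2}\delta^{1/2}\log\frac1\delta\le Cd^5P^{-2/3}.
$$
The lower bounds in Lemma 1 and (12), followed by Cauchy–Schwarz, yield
$$
\int\frac1P\sum_j\operatorname{dist}(y_j,\mathcal X)\,d\nu\le Cd^3P^{-1/3}.\tag{16}
$$

**Step 4: Spreading over the manifold.** Suppose there are no sign factors. Write $O\in\mathbb G_0$ as $e^\Omega$, with $\Omega$ in the Lie algebra of $\mathbb G_0$ and $\|\Omega\|_{\rm op}\le\pi$. Let $\bar Y_t$ be the diffusion with generator $\mathcal L$ and initial law $\nu_0$.

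The maps $Y\mapsto Ye^{t\Omega^\top/T}$ are isometries of $\mathcal M_P$ that preserve $\bar U$. So $\bar Y_te^{t\Omega^\top/T}$ is a diffusion with the same initial law, and its generator is $\mathcal L$ plus the drift $Y\Omega^\top/T$. This drift has squared norm $P\|\Omega\|_F^2/T^2\le\pi^2Pd/T^2$.

As in the shift couplings of [23], Girsanov's theorem bounds the relative entropy between the two path laws by $\pi^2Pd/(4T)$. Pinsker's inequality and $T\ge P^2$ give
$$
\mathrm{TV}\big(\mathrm{Law}(\bar Y_TO^\top),\mathrm{Law}(\bar Y_T)\big)\le2\sqrt{d/P}.
$$

Let $\bar\phi(y)=\int_{\mathbb G_0}\phi(Oy)\,dO$, with Haar probability measure. Replacing $\phi$ by $\bar\phi$ changes $\int\Psi\,d\nu_T$ by at most $4d/\sqrt P$. By transitivity, $\bar\phi$ equals $\int\phi\,dp$ on $\mathcal X$. Since $\bar\phi$ is $1$-Lipschitz,
$$
\Big|\bar\phi(y)-\int\phi\,dp\Big|\le\operatorname{dist}(y,\mathcal X).
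$$
With (16), this gives
$$
\Big|\int\Psi\,d\nu-\int\phi\,dp\Big|\le Cd^3P^{-1/3}\tag{17}
$$
for $\nu=\nu_T$.

The law $\bar\mu$ is exactly $\mathbb G$-invariant. Averaging over $\mathbb G$ therefore proves (17) for $\nu=\bar\mu$, with or without sign factors.

**Step 5: Return to the sampler.** Choose $C_0$ so large that the error in Lemma 3 is at most $1/P$ and $N^{-1/10}\le1/P$. Lemma 3 and Step 2 transfer (17) to the law of $Y_{n_{\rm steps}}$. Proposition 3 transfers it to $\mu_P$.

Both laws are exchangeable, so $\mathbb E\Psi=\mathbb E\phi(y_1)$. Also $\mathbb E\|z_1-y_1\|\le C\sqrt d\,(\zeta+\delta^2)$. Kantorovich duality gives, in both cases,
$$
W_1(\mathrm{Law}(z_1),p)\le Cd^3P^{-1/3}.
$$

The moment constraint gives $\mathbb E\|z_1\|^2=d+d\delta^2$, while $\|X\|^2=d$. For an optimal $W_1$ coupling of $z_1$ and $X\sim p$,
$$
\mathbb E\|z_1-X\|^2=d\delta^2-2\,\mathbb E\,X^\top(z_1-X)\le Cd^{7/2}P^{-1/3}\le d^4P^{-1/3}.
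$$
This proves both parts. ∎

## F Proof of Proposition 4

**Setup.** By Chebyshev's inequality, $\|\mu^*\|\le1$ and $\widehat\Sigma_N\succeq I_d/2$ with probability at least $1-Cd^2/N$. Fix such a training set. Write
$$
V(z)=\mathrm{const}+\frac{\|z\|^2/2-\Phi(z)}{\delta^2},\qquad \Phi(z)=\delta^2\,\mathbb E\log\sum_ie^{x_i^\top(z+\sigma\varepsilon)/\delta^2}.
$$
The function $\Phi$ is convex, and $\nabla\Phi(z)=\mathbb E\,c(z+\sigma\varepsilon)$ lies in the convex hull of the training set.

Let $A(z)=\max_i|x_i^\top z|$. Sub-Gaussianity gives $\|A\|_{L^2(p)}\le C_2\sqrt{d\ell}$ for some $C_2\ge1$. Every $z$ in the convex hull satisfies
$$
\|X-z\|\ge\frac{X^\top(X-z)}{\sqrt d}\ge\sqrt d-\frac{A(X)}{\sqrt d}.
$$
This proves the last assertion of the proposition.

For $\rho=q$ or $\rho=\rho_N$, define
$$
\eta=\big(W_2(\rho,p)+C_2\sqrt\ell\big)/\sqrt d .
$$
Since $A$ is $\sqrt d$-Lipschitz, $\|A\|_{L^2(\rho)}\le\eta d$. As $\ell\le c\sqrt d$, it suffices to show that $\eta\ge c'$ for $q$ and $\eta\ge c'/\sqrt\ell$ for $\rho_N$, with $c'>0$ absolute.

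**Step 1: The naive target.** Integration by parts gives $\mathbb E_q\langle\nabla\Phi,\nabla V\rangle=\mathbb E_q\Delta\Phi\ge0$. Hence
$$
\mathbb E_q\|\nabla\Phi\|^2\le\mathbb E_q\langle z,\nabla\Phi\rangle\le\eta d .
$$
The Gaussian logarithmic Sobolev and transport inequalities [16] give
$$
W_2^2\big(q,\mathcal N(0,\delta^2I_d)\big)\le\mathbb E_q\|\nabla\Phi\|^2\le\eta d .
$$
The mean squared distance from $\mathcal N(0,\delta^2I_d)$ to the torus is $d(\delta^2-\sqrt\pi\,\delta+1)\ge d(1-\pi/4)$. The triangle inequality now gives $\eta+\sqrt\eta\ge\sqrt{1-\pi/4}$.

**Step 2: A competitor for the large-particle target.** We may assume that $\eta$ is below a small absolute constant. Comparing second moments gives $\sqrt{1+\delta^2}\le1+\eta$, so $\delta\le1$.

Since $\mathbb E_{\rho_N}\operatorname{dist}(z,\mathcal X)^2\le\eta^2d$, the Gibbs variational inequality gives
$$
-\int\rho_N\log\rho_N\le\frac d2+\log\int e^{-\operatorname{dist}(z,\mathcal X)^2/(2\eta^2)}dz\le\frac d2\log(C\eta)<0 .
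$$

Put $\lambda=4(1+\sigma\sqrt{2\ell/d})$. Let $\rho'$ be the law of $\mu^*+\lambda\,\mathsf b\,(x_I-\mu^*)+W$, where the following are independent:

- $\mathsf b$ is Bernoulli with mean $1/(2\lambda^2)$;
- $I$ is a uniform index;
- $W\sim\mathcal N(0,\widehat\Sigma_N/2+\delta^2I_d)$.

This law has mean $\mu^*$ and covariance $\Sigma^*$. Its differential entropy is at least that of $W$, which is positive. The variational characterization of $\rho_N$ therefore forces
$$
\int\Phi\,d\rho'\le\int\Phi\,d\rho_N.\tag{18}
$$

**Step 3: Comparing the energies.** We have $\Phi(z)\ge x_i^\top z$ for every $i$, and $\Phi(\mu^*)\le\sqrt d+\sigma\sqrt{2d\ell}+\ell$. Thus
$$
\Phi\big(\mu^*+\lambda(x_i-\mu^*)\big)-\Phi(\mu^*)\ge\lambda(d-\sqrt d)-\sigma\sqrt{2d\ell}-\ell\ge\lambda d/2 .
$$
Jensen's inequality removes $W$ and gives
$$
\int\Phi\,d\rho'-\Phi(\mu^*)\ge\frac d{4\lambda}.
$$

For $z\sim\rho_N$, let $v=z-\mu^*$. Then $\mathbb Ev=0$, $\mathbb E\|v\|^2\le2d$ and $\mathbb EA(v)^2\le4\eta^2d^2$. The gradient bound gives $\Phi(z)-\Phi(\mu^*)\le A(v)$. For $\sigma>0$, Gaussian integration by parts also gives, at every point $z'$,
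$$
v^\top\nabla^2\Phi(z')\,v=\sigma^{-1}\mathbb E_\varepsilon\big[(v^\top c(z'+\sigma\varepsilon))(v^\top\varepsilon)\big]\le A(v)\|v\|/\sigma .
$$
Taylor's formula and the gradient bound together yield
$$
\int\Phi\,d\rho_N-\Phi(\mu^*)\le2\eta d\min(1,\sqrt d/\sigma),
$$
where the minimum is $1$ if $\sigma=0$. Substituting both estimates into (18) gives
$$
\eta\ge\frac1{32(1+\sqrt{2\ell})}.
$$
This completes the proof. ∎
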